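\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newcommand{\pff}{\noindent{\sc Proof.}\ }
\newcommand{\QED}{\hfill$\blacksquare$\medskip}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ppi}{\boldsymbol\pi}

\begin{document}

\begin{center}
\LARGE\bf The size of tries and the information flows\\ of an ergodic source
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
{\bf Abstract}

\medskip
The size of a random trie is usually computed from spectral properties of a transfer operator. We study it for stationary ergodic sources of entropy $h>0$ on a finite alphabet, without any mixing assumption. For every such source, the probabilities of long words are governed by joinings of two flows. Under a uniform integrability condition, called fluency, we deduce that the size of a trie on $n$ independent words is $n/h$ times a Fourier series in $\log n$ with slowly varying coefficients. This expansion holds in logarithmic mean square. Under a local nonlattice condition, the size divided by $n$ tends to $1/h$ in $L^1$ if and only if the source is fluent. Applications are given to variable length Markov chains and to Gibbs sources. Three examples show that non constant coefficients, a dense set of frequencies and a remainder that does not tend to zero can all occur.
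}

\tableofcontents

\section{Introduction}

Draw $n$ infinite words independently from a source of letters and store them in a trie. The \emph{size} $S_n$ of this tree is the number of finite words that are prefixes of at least two of them. For a memoryless source of entropy $h$, the ratio $S_n/n$ either tends to $1/h$ or oscillates around this value as a periodic function of $\log n$. We ask what remains of this alternative for a general stationary ergodic source.

\medskip
Write $\pi(w)$ for the probability of a finite word $w$. Most known results rest on the analytic continuation of the Dirichlet series $\Lambda(s)=\sum_w\pi(w)^s$. Cl\'ement, Flajolet and Vall\'ee \cite{CFV} obtain it for analytic dynamical sources from a spectral gap. Chazal and Maume-Deschamps \cite{CM} extend the operator method to non analytic Markov maps. The resulting theory of \emph{tame} sources is surveyed by Roux and Vall\'ee \cite{RV}; for the smooth expanding maps they consider, oscillations require a conjugacy with a piecewise affine map. C\'enac, Chauvin, Paccaut and Pouyanne \cite{CCPP} show that stationary Variable Length Markov Chains (VLMC) are dynamical sources, some of them intermittent. In Section~5.2 of their paper, they ask for an analysis of tries when there is no spectral gap.

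Little is known about the size in that case. Pittel \cite{Pittel} finds the typical depth for ergodic sources. Devroye \cite{Devroye} proves concentration results for arbitrary sources, which do not identify the mean. The difficulty is that the size counts the words whose probability is within a constant factor of $1/n$. The information $I_k=-\log\pi(X_1\dots X_k)$ must thus be located up to $O(1)$, while the Shannon--McMillan--Breiman theorem gives it up to $o(k)$. This is a renewal problem, and Janson \cite{Janson} treats it as such for memoryless sources. Renewal theorems for sums of weakly dependent stationary increments, and their link with special flows, are found in Blanchard \cite{Blanchard}, Berbee \cite{Berbee} and Lalley \cite{Lalley}. However, $I_k$ is not a sum of stationary increments, and we shall see that it can behave in ways that such sums cannot.

\medskip
In this paper, a \emph{source} is a stationary ergodic process on a finite alphabet, with entropy $h>0$. One restriction is needed, because long predictable stretches of letters create long unary branches in the trie. We call the source \emph{fluent} when the numbers $\#\{k:\ t\le I_k\le t+1\}$ form a uniformly integrable family. This holds for instance when the conditional probabilities of the letters are bounded away from $1$. It requires no decay of correlations.

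Our main result, Theorem~\ref{main}, states that every fluent source satisfies
\begin{equation}\label{formula}
\frac{S_n}{n}\approx\frac1h\Bigl(1+\sum_{\theta\in\Theta\setminus\{0\}}a_\theta(\log n)\,\frac{\Gamma(1-i\theta)}{1+i\theta}\,n^{i\theta}\Bigr).
\end{equation}
Here $\Theta$ is a countable subgroup of $\R$ and the coefficients vary slowly: $a_\theta(t+b)-a_\theta(t)\to0$ for every $b$. The sign $\approx$ means that $S_n/n$ is close in $L^1$ to a deterministic function of $\log n$, to which the series converges in mean square.

The formula is sharpened by a closed subgroup $G$ of $\R$. It records how the information of a long word changes when one inner block is replaced by another. If $G\ne\{0\}$, the frequencies that matter lie in a lattice and the remainder in (\ref{formula}) tends to $0$. If $G=\R$, then $S_n/n\to1/h$ in $L^1$ \emph{if and only if} the source is fluent (Theorem~\ref{nonlattice}).

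It follows that the classical alternative holds for all fluent absolutely regular sources, whatever their mixing rate. For fluent VLMC whose context tree grows subexponentially, convergence is equivalent to $G=\R$ (Theorem~\ref{weak}). Among sources with continuous and positive two-sided conditional probabilities, only Markov chains of finite order can oscillate (Proposition~\ref{gibbs}). For general fluent sources the alternative is false, and each unusual feature of (\ref{formula}) does occur (Propositions~\ref{counters} and~\ref{dice}).

\medskip
The method is to slide along the text a window that contains a fixed large amount of information. Its right end moves at a speed given by the information of a letter knowing the past. Its left end moves at a speed given by the information of a letter knowing the future. In the limit, the two ends define a joining of two flows (Theorem~\ref{renewal}, which holds for every source). The spectral theorem for this joining takes the place of the spectral gap.

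\medskip
Section~\ref{sec:def} contains the definitions. The renewal theorem is proved in Section~\ref{sec:renewal} and applied to tries in Section~\ref{sec:size}. Section~\ref{sec:ex} works out the examples, and Section~\ref{sec:open} lists some remaining questions.

\section{Sources and tries}\label{sec:def}

\subsection{Words and information}

As in \cite{CCPP}, $\mathcal A$ is a finite alphabet, and $\mathcal L$ and $\mathcal R$ are the sets of left-infinite and right-infinite words. The source $X=(X_n)_{n\in\Z}$ is the coordinate process on $\Omega=\mathcal A^{\Z}$. Its law $\PP$ is invariant and ergodic under the shift $T$, and has entropy $h>0$. We put $\pi(w)=\PP(X_1\dots X_{|w|}=w)$ and leave words of probability $0$ out of all sums.\footnote{Logarithms are natural, and the number $3.14\dots$ is written $\ppi$.}

For $i\le j$, let
$$I(i,j)=-\log\pi(X_{i+1}\dots X_j),\qquad I_n=I(0,n).$$
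The function $I(i,j)$ is nonincreasing in $i$ and nondecreasing in $j$, and $I_n/n\to h$ almost surely. Only finitely many words have a probability larger than a given positive number. Otherwise, by K\"onig's lemma, $I_n$ would stay bounded with positive probability.

The \emph{renewal measure} of the source and its translates are
$$U=\sum_w\pi(w)\,\delta_{-\log\pi(w)}=\sum_{n\ge0}\PP(I_n\in\cdot\,),\qquad U_t=U(t+\cdot\,).$$

\begin{Def}{\bf (Fluent source)}
Let $N_t=\#\{n\ge0:\ t\le I_n\le t+1\}$. The source is \emph{fluent} when the family $(N_t)_{t\in\R}$ is uniformly integrable.
\end{Def}

For a function $\eta$ and a measure $V$ on $\R$, we write
$$(\eta\star V)(b)=\int\eta(s-b)\,V(ds),\qquad\widehat\eta(\theta)=\int\eta(s)e^{i\theta s}ds.$$
For a function $\varphi$, the notation $\eta\star\varphi$ refers to the measure $\varphi(s)ds$. The mean size of a trie on a Poisson number of words, with parameter $e^t$, equals $e^t\Psi(t)$, where
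$$\Psi=F\star U,\qquad F(s)=e^s\bigl(1-(1+e^{-s})\exp(-e^{-s})\bigr).$$
One has $0<F(s)\le e^{-|s|}$, and an integration by parts gives
$$\widehat F(\theta)=\frac{\Gamma(1-i\theta)}{1+i\theta}.$$
This function has no real zero and decreases exponentially.

\subsection{The substitution group}

For a finite word $w$, let $\pi_w$ be the measure on $\mathcal L\times\mathcal R$ such that $\pi_w(\mathcal Lv\times v'\mathcal R)=\pi(vwv')$ for all finite words $v,v'$. Let $D_{w,w'}$ be the density of the absolutely continuous part of $\pi_{w'}$ with respect to $\pi_w$. The martingale convergence theorem, applied twice under $\pi_w+\pi_{w'}$, gives for $\pi_w$-almost every $(y,z)$
\begin{equation}\label{ratio}
D_{w,w'}(y,z)=\lim_{k\to\infty}\lim_{l\to\infty}
\frac{\pi(y_{-k+1}\dots y_0\,w'\,z_1\dots z_l)}{\pi(y_{-k+1}\dots y_0\,w\,z_1\dots z_l)}.
\end{equation}

\begin{Def}{\bf (Substitution group)}
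A real number $c$ is a \emph{cost} when $e^{-c}$ belongs to the essential range of $D_{w,w'}$ under $\pi_w$, for some words $w,w'$ that may have different lengths. We denote by $G$ the closed subgroup of $\R$ generated by the costs, and we put $G^\perp=\{\theta:\ e^{i\theta c}=1\hbox{ for all }c\in G\}$.
\end{Def}

For a memoryless source, $G$ is the closed group generated by the logarithms of the probabilities of the letters.

\subsection{The two information flows}

The information carried by $X_1$, knowing $l$ letters on its left or on its right, is
$$r_l^+=I(-l,1)-I(-l,0),\qquad r_l^-=I(0,l+1)-I(1,l+1).$$
We use two classical facts (see Chung \cite{Chung}). The variable $r_*=\sup_l\max(r_l^+,r_l^-)$ is integrable. The variables $r_l^\pm$ converge almost surely to limits $r^\pm\ge0$ of mean $h$. Let $R_n^\pm$, $n\in\Z$, be the Birkhoff sums of $r^\pm$.

The map $T_\pm(x,u)=(Tx,u-r^\pm(x))$ preserves $\PP\otimes du$ on $\Omega\times\R$. Almost every orbit meets $\Sigma^\pm=\{(x,u):\ 0\le u<r^\pm(x)\}$ exactly once, so that $\Sigma^\pm$ is the space of orbits. It carries the restriction $\ell^\pm$ of $\PP\otimes du$, whose mass is $h$.

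\begin{Def}{\bf (Information flows)}
The translations $u\mapsto u+b$ induce ergodic flows $\phi^\pm=(\phi_b^\pm)$ on $(\Sigma^\pm,\ell^\pm)$, called the \emph{information flows}. We denote by $\Theta$ the countable group of their common eigenfrequencies. In other words, $\theta\in\Theta$ when each of the functions $e^{i\theta r^+}$ and $e^{i\theta r^-}$ has the form $\chi\circ T/\chi$, with $\chi$ measurable of modulus $1$.
\end{Def}

A \emph{joining} of these flows is a measure on $\Sigma^-\times\Sigma^+$ with marginals $\ell^-$ and $\ell^+$ that is invariant under every $\phi_b^-\times\phi_b^+$. For nonnegative functions $f$ on $\Omega$ and $\varphi$ on $\R$, we define a function on $\Sigma^\pm$ by
$$[f,\varphi]^\pm=\sum_{k\in\Z}(f\otimes\varphi)\circ T_\pm^k.$$
Its integral under $\ell^\pm$ is $\EE f\int\varphi$.

\section{A renewal theorem for ergodic sources}\label{sec:renewal}

Fluency is not assumed in this section. We keep track of both ends of a word by means of the measures $M_t$ on $\Omega\times\Omega\times\R$ defined by
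$$\int H\,dM_t=\sum_{n\ge0}\EE\,H(X,T^nX,I_n-t).$$
The last marginal of $M_t$ is $U_t$.

\subsection{Pauses}

We first show that the text looks typical at the random place where its information reaches $t$.

An interval of integers $[a,b]$ is a \emph{forward pause} if $I(i,b)-I(i,a)\le1$ for some $i\le a$. It is a \emph{backward pause} if $I(a,j)-I(b,j)\le1$ for some $j\ge b$. A subinterval of a pause is a pause. Let $\kappa^+$ (resp.\ $\kappa^-$) be the supremum of the cardinalities of the forward (resp.\ backward) pauses containing $0$, and let $\Omega_m=\{\kappa^-\le m\}$.

\begin{Lem}\label{pauses}
\emph{(i)} The variables $\kappa^+$ and $\kappa^-$ are almost surely finite.

\emph{(ii)} For every event $E$ and all real $t,b$,
$$M_t(\Omega_m\times E\times[b,b+1])\le m\,\PP(E).$$

\emph{(iii)} One has $\EE[N_t;\ \Omega_m\cap\{N_t>k\}]\le m\,\PP(\kappa^+>k)$. In particular, $(\1_{\Omega_m}N_t)_{t\in\R}$ is uniformly integrable for every $m$.
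\end{Lem}

\pff
\emph{(i)} If $\kappa^+>2k$, one of $[-k,0]$ and $[0,k]$ is a forward pause. Hence
\begin{equation}\label{kappa}
\PP(\kappa^+>2k)\le2\,\PP([0,k]\hbox{ is a forward pause}).
\end{equation}
Choose $l$ such that $\underline r=\inf_{l'\ge l}r_{l'}^+$ has positive mean. For every $i\le0$,
$$I(i,k)-I(i,0)=\sum_{j=0}^{k-1}r^+_{j-i}\circ T^j\ge\sum_{j=l}^{k-1}\underline r\circ T^j.$$
The last sum tends to infinity by the ergodic theorem, so that (\ref{kappa}) tends to $0$. Reverse time to treat $\kappa^-$.

\emph{(ii)} This is a mass transport argument. By stationarity, the left side equals
$$\EE\Bigl[\1_E\ \#\bigl\{i\le0:\ T^iX\in\Omega_m,\ I(i,0)-t\in[b,b+1]\bigr\}\Bigr].$$
The indices $i$ with $I(i,0)-t\in[b,b+1]$ form an interval whose finite subintervals are backward pauses. If one of these indices satisfies $T^iX\in\Omega_m$, the interval has at most $m$ elements.

\emph{(iii)} The indices $n$ counted by $N_t$ form a forward pause. If $N_t>k$, each of them satisfies $\kappa^+(T^nX)>k$. Apply \emph{(ii)} with $E=\{\kappa^+>k\}$.
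\QED

The lemma also provides a criterion for fluency. Write $\pi(w|\hbox{past})$ for the probability that $X_1\dots X_{|w|}=w$ knowing $(X_n)_{n\le0}$.

\begin{Prop}\label{criteria}
Each of the following conditions implies fluency.

\emph{(a)} There are $k$ and $\rho<1$ such that $\pi(vw)\le\rho\,\pi(v)$ for all words $v,w$ with $|w|=k$.

\emph{(b)} The series $\sum_w\EE[\pi(w|\hbox{\rm past})^2]$ converges, both for the source and for its time reversal.
\end{Prop}

\pff
Under \emph{(a)}, the $N_t$ are uniformly bounded. Assume \emph{(b)}. If $[0,k]$ is a forward pause, there is a word $w$ of length $k$ for which the martingale $\PP(X_1\dots X_k=w\,|\,X_{-l+1},\dots,X_0)$, $l\ge0$, reaches $1/e$. By Doob's inequality, this has probability at most $e^2\sum_{|w|=k}\EE[\pi(w|\hbox{past})^2]$. By (\ref{kappa}), $\kappa^+$ is integrable, and so is $\kappa^-$ by symmetry. Lemma~\ref{pauses}\,\emph{(iii)} with $m=k$ gives
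$$\PP(N_t>k)\le\PP(\kappa^->k)+\PP(\kappa^+>k),$$
which is summable in $k$ and does not depend on $t$.
\QED

\subsection{Limit measures}

A \emph{test function} is a bounded Borel function $H(x,y,s)$ with the two following properties. It vanishes unless $x$ lies in some fixed $\Omega_m$ and $s$ in some fixed compact set. It is continuous on $K\times K\times\R$ for compact sets $K\subset\Omega$ of probability arbitrarily close to $1$. By Lusin's theorem, the second property holds for any continuous function of $s$, of finitely many measurable functions of $x$ and of finitely many measurable functions of $y$.

\begin{Lem}\label{compact}
Every sequence $t\to\infty$ has a subsequence along which $\int H\,dM_t\to\int H\,dM$ for all test functions $H$, where $M$ is a measure whose first two marginals vanish on $\PP$-null sets.
\end{Lem}

Such an $M$ is called a \emph{limit measure}.

\medskip
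\pff
Let $M_t^m=\1_{\Omega_m}(x)M_t$. By Lemma~\ref{pauses}, on every strip $\{|s|\le L\}$ these measures have bounded mass, and their first two marginals are absolutely continuous with respect to $\PP$, uniformly in $t$. Extract a subsequence along which each $M_t^m$ has a vague limit $M^m$. The bounds on the marginals pass to the limit for open sets, hence for all Borel sets by regularity.

Let $H$ be a test function. By Tietze's theorem, it agrees on $K\times K\times\R$ with a continuous function that has the same bound and is supported in a fixed strip. The complement of $K\times K$ has uniformly small mass in this strip, so that $\int H\,dM_t^m\to\int H\,dM^m$. The same argument applies without the restriction on $x$, and it shows that $M^m=\1_{\Omega_m}(x)M^{m+1}$. Take $M=\sup_mM^m$.
\QED

In the limit, adding a letter at the right end of a word, or removing one at its left end, corresponds to the invertible maps
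$$A^+(x,y,s)=(x,Ty,s+r^+(y)),\qquad A^-(x,y,s)=(Tx,y,s-r^-(x)).$$

\begin{Lem}\label{invariance}
A limit measure $M$ is invariant under $A^+$ and $A^-$. Moreover, for every event $E$ and every real $u$,
\begin{equation}\label{normal}
M\bigl\{(x,y,s):\ x\in E,\ 0\le u-s<r^+(y)\bigr\}=\PP(E).
\end{equation}
\end{Lem}

\pff
Let $K$ be a set on which $r_*$ is bounded and $r_l^\pm\to r^\pm$ uniformly. By Egorov's theorem, such sets increase to a set of full measure. Let $H=f(x)g(y)\varphi(s)$, where $f,g$ are bounded and nonnegative and $\varphi\ge0$ is continuous with compact support.

Since $I_{n+1}=I_n+r_n^+\circ T^n$, one has for large $t$
$$\int H\,dM_t=\sum_{n\ge0}\EE\Bigl[f(X)\,g(T^{n+1}X)\,\varphi\bigl(I_n-t+r_n^+(T^nX)\bigr)\Bigr].$$
Suppose that $f$ vanishes outside $\Omega_m$ and $g\circ T$ outside $K$. Only terms with $I_n-t$ bounded contribute, and their total mass is bounded by Lemma~\ref{pauses}. Their indices $n$ tend to infinity with $t$, because each $I_n$ takes finitely many values. Replacing $r_n^+$ by $r^+$ thus changes the sum by $o(1)$, and $\int H\,dM=\int H\circ A^+\,dM$.

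In the same way, stationarity and the identity $I(1,n)=I_n-r^-_{n-1}$ give
$$\int H\,dM_t=\sum_{n\ge1}\EE\Bigl[f(TX)\,g(T^nX)\,\varphi\bigl(I_n-t-r_{n-1}^-(X)\bigr)\Bigr].$$
If $f$ vanishes outside $\Omega_m$ and $f\circ T$ outside $\Omega_m\cap K$, we get $\int H\,dM=\int H\circ A^-\,dM$. Letting $\Omega_m$ and $K$ increase proves both invariances.

We turn to (\ref{normal}). Put $\Xi(s)=\min(1,\max(s,0))$ and let $E\subset\Omega_m$. For $t>0$, a telescoping sum gives
$$\PP(E)=\sum_{n\ge0}\EE\bigl[\1_E\,\bigl(\Xi(I_{n+1}-t)-\Xi(I_n-t)\bigr)\bigr].$$
The $n$-th difference lies in $[0,1]$ and vanishes unless $-r_*(T^nX)\le I_n-t\le1$. Cut this range into unit intervals and apply Lemma~\ref{pauses}\,\emph{(ii)} to each of them. The terms with $T^nX\notin K$ then contribute at most $m\,\EE[(r_*+2)\1_{K^c}]$. In the other terms, $r_n^+$ can be replaced by $r^+$ as before. Letting $t\to\infty$, and then letting $K$ and $\Omega_m$ increase, we obtain for every event $E$
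$$\PP(E)=\int\1_E(x)\,\gamma\,dM,\qquad\hbox{where }\gamma=\Xi(s+r^+(y))-\Xi(s).$$
Let $\gamma'=\1_{\{0\le u-s<r^+(y)\}}$. Both $\gamma$ and $\gamma'$ sum to $1$ along almost every $A^+$-orbit. By invariance, the integrals of $\1_E\gamma$ and of $\1_E\gamma'$ are therefore both equal to $\sum_k\int\1_E\,\gamma\cdot\gamma'\circ(A^+)^k\,dM$.
\QED

\subsection{Substitutions}

The next lemma is proved by making one substitution at a random place. The idea comes from Mineka's coupling of random walks \cite{Mineka} and from Krieger's ratio set \cite{Krieger}.

\begin{Lem}\label{substitution}
A limit measure is invariant under $s\mapsto s+c$ for every $c\in G$.
\end{Lem}

\pff
Let $E\subset\Omega_m$, let $g$ be the indicator of a cylinder, and let $\varphi$ be continuous with support in $[-L,L]$, where $L$ is an integer. By Lemma~\ref{pauses}, the variables
$$Z_t=\1_E\sum_{n\ge0}g\circ T^n\ \varphi(I_n-t)$$
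are uniformly integrable. The translations that preserve a limit measure form a closed group, so it suffices to prove that $\EE Z_{t+c}-\EE Z_t\to0$ when $c$ is a cost.

Fix $\eps<1/2$. There are words $w,w'$ and a set $C$ with $\pi_w(C)>0$, on which $\pi_{w'}=D_{w,w'}\pi_w$ and $|\log D_{w,w'}+c|<\eps$. Draw $(y,z)$ according to $\pi_w(\,\cdot\,|C)$, and draw independently a uniform integer $k\in\{1,\dots,d\}$. Let $\xi=ywz$ and $\xi'=yw'z$, both indexed so that $y$ ends at position $k$.

For $k=0$, these sequences would have bounded densities with respect to $\PP$. The densities of $\xi$ and $\xi'$ are ergodic averages of these. They are thus bounded uniformly in $d$, and they tend to $1$ in probability as $d\to\infty$. By uniform integrability,
\begin{equation}\label{samelaw}
\sup_t|\EE Z_t(\xi)-\EE Z_t|+\sup_t|\EE Z_t(\xi')-\EE Z_t|\longrightarrow0\qquad(d\to\infty).
\end{equation}

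The sequences $\xi$ and $\xi'$ agree up to position $k$. Approximating $E$ by a finite union of cylinders, we see that $\1_E(\xi)=\1_E(\xi')$ with a probability tending to $1$ as $d\to\infty$. By (\ref{ratio}), with a probability tending to $1$, one also has
$$\bigl|I_{k+|w'|+l}(\xi')-I_{k+|w|+l}(\xi)-c\bigr|<2\eps\quad\hbox{for all large }l.$$
For large $l$, the function $g$ takes the same value at these two matching positions. When all this holds, for every large enough $t$,
$$|Z_{t+c}(\xi')-Z_t(\xi)|\le\omega(2\eps)\,\1_E(\xi)\,\#\{n:\ |I_n(\xi)-t|\le L+1\},$$
where $\omega$ is the modulus of continuity of $\varphi$. As in (\ref{samelaw}), the mean of the right side is at most $m(2L+2)\,\omega(2\eps)+o(1)$ as $d\to\infty$, uniformly in $t$. The exceptional event is negligible by uniform integrability. Letting $t\to\infty$ and then $d\to\infty$, we get
$$\limsup_{t\to\infty}|\EE Z_{t+c}-\EE Z_t|\le m(2L+2)\,\omega(2\eps).$$
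Since $\eps$ is arbitrary, the lemma follows.
\QED

\subsection{Limit measures as joinings}

\begin{Th}\label{renewal}{\bf (Renewal theorem)}
Let $M$ be a limit measure of a source. There is a joining $\lambda$ of the two information flows such that, for all nonnegative measurable $f,g,\varphi,\psi$ and every real $b$,
\begin{equation}\label{joining}
\int f(x)\,g(y)\,(\psi\star\varphi)(s-b)\,dM=\int[f,\varphi]^-\otimes\bigl([g,\psi]^+\circ\phi_b^+\bigr)\,d\lambda.
\end{equation}
This joining is invariant under ${\rm id}\times\phi_c^+$ for every $c\in G$. If $G=\R$, the only limit measure is $h^{-1}\,\PP\otimes\PP\otimes ds$.
\end{Th}

\pff
Let $\widetilde M$ be the image of $M\otimes du$ under the map
$$(x,y,s,u)\mapsto\bigl((x,u),(y,u-s)\bigr).$$
By Lemma~\ref{invariance}, $\widetilde M$ is invariant under $T_-\times{\rm id}$ and under ${\rm id}\times T_+$. It is also invariant under simultaneous translations of the two real coordinates. Its restriction $\lambda$ to the fundamental domain $\Sigma^-\times\Sigma^+$ is therefore invariant under $\phi_b^-\times\phi_b^+$. Summing over the images of this domain gives (\ref{joining}).

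Formula (\ref{normal}) says that the first marginal of $\lambda$ is $\ell^-$. The second marginal thus has mass $h$. It is $\phi^+$-invariant, and it is absolutely continuous with respect to $\ell^+$ by Lemma~\ref{compact}. By ergodicity, it equals $\ell^+$.

The invariance under ${\rm id}\times\phi_c^+$ comes from Lemma~\ref{substitution}. If it holds for every real $c$, the ergodicity of $\phi^+$ forces $\lambda=h^{-1}\ell^-\otimes\ell^+$, and (\ref{joining}) identifies $M$.
\QED

\section{The size of tries}\label{sec:size}

\subsection{Harmonic analysis of the renewal measure}

In this subsection the source is fluent. By Lemma~\ref{pauses}\,\emph{(ii)},
$$M_t\bigl((K\times K)^c\times[0,1]\bigr)\le\EE[N_t;K^c]+\EE[N_t;\Omega_m^c]+m\,\PP(K^c).$$
Consequently,
\begin{equation}\label{tight}
\sup_tM_t\bigl((K\times K)^c\times[0,1]\bigr)\longrightarrow0\quad\hbox{when }\PP(K)\to1.
\end{equation}
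The masses $U[t,t+1]$ are bounded, so that $\{U_t,\ t\ge0\}$ has a compact metrizable closure for the vague topology. Let $\mathcal V$ be the set of limit points of $U_t$ as $t\to\infty$. It is compact and stable by translation. By (\ref{tight}), every $V\in\mathcal V$ is the last marginal of a limit measure.

\begin{Lem}\label{spectral}
For every $\eps>0$, there is a finite measure $\sigma$ on $\R$, with no atom outside $\Theta$, that has the following property. For every $V\in\mathcal V$, there is a complex measure $\nu$ such that $|\nu|\le\sigma$, $|\nu\{0\}-1/h|\le\eps$ and
$$\sup_{b\in\R}\Bigl|(F\star V)(b)-\int e^{ib\theta}\,\nu(d\theta)\Bigr|\le\eps.$$
\end{Lem}

\pff
For the norm $\sum_{j\in\Z}\sup_{[j,j+1]}|\cdot|$, the function $F$ is a limit of functions $\eta=\psi\star\varphi$, where $\varphi$ and $\psi$ are nonnegative, continuous and compactly supported. It is enough to treat such an $\eta$, with $\widehat\eta(0)/h$ in place of $1/h$.

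Let $L$ exceed the diameters of both supports and let $K=\{R_l^+>L,\ R_l^->L\}$. Then $\PP(K)\to1$ as $l\to\infty$. The sums $Q^-=[\1_K,\varphi]^-$ and $Q^+=[\1_K,\psi]^+$ have at most $l$ nonzero terms, so that they are bounded. By (\ref{tight}) and (\ref{joining}), when $l$ is large, $(\eta\star V)(b)$ is close to
$$\int Q^-\otimes(Q^+\circ\phi_b^+)\,d\lambda,$$
uniformly in $b$ and in $V$. This integral is a matrix coefficient of the unitary group induced by $\phi^-\times\phi^+$ on $L^2(\lambda)$. By the spectral theorem, it equals $\int e^{ib\theta}\nu(d\theta)$, where $|\nu(B)|^2\le\sigma^-(B)\,\sigma^+(B)$ for every Borel set $B$. Here $\sigma^\pm$ is the spectral measure of $Q^\pm$ under $\phi^\pm$, which does not depend on $\lambda$.

An atom of $\nu$ is an atom of both $\sigma^-$ and $\sigma^+$, hence it lies in $\Theta$. We take for $\sigma$ the measure $\sigma^-+\sigma^+$ with its atoms outside $\Theta$ removed. Finally, both flows being ergodic, the mean ergodic theorem gives $\nu\{0\}=\PP(K)^2\,\widehat\eta(0)/h$.
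\QED

\begin{Lem}\label{coefficients}
For every real $\theta$, the limit
$$\mathbf a_\theta(V)=\lim_{L\to\infty}\frac hL\int_0^Le^{-i\theta s}\,V(ds)$$
exists uniformly on $\mathcal V$ and is continuous in $V$. One has $\mathbf a_0=1$, $|\mathbf a_\theta|\le1$, and $\mathbf a_\theta=0$ for $\theta\notin\Theta$.
\end{Lem}

\pff
Let $\eta$ be equal to $F$, or continuous with compact support. By Fubini's theorem, as $L\to\infty$,
\begin{equation}\label{fubini}
\frac1L\int_0^Le^{-i\theta b}(\eta\star V)(b)\,db=\frac{\widehat\eta(\theta)}L\int_0^Le^{-i\theta s}\,V(ds)+o(1),
\end{equation}
uniformly for $V$ in the closure of $\{U_t\}$. Take $\eta=F$ and recall that $\widehat F(\theta)\ne0$. The left side is continuous in $V$. For $V\in\mathcal V$, it is within $\eps$ of the same average of the Fourier transform of $\nu$. That average tends to $\nu\{\theta\}$, uniformly over all $|\nu|\le\sigma$, by dominated convergence. This gives all the assertions, the bound $|\mathbf a_\theta|\le\mathbf a_0$ being due to the positivity of $V$.
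\QED

Extend each $\mathbf a_\theta$ to a continuous function of modulus at most $1$ on the closure of $\{U_t\}$, keeping the constant ones constant, and put
$$a_\theta(t)=e^{-i\theta t}\,\mathbf a_\theta(U_t).$$
On $\mathcal V$, one has $\mathbf a_\theta(V(b+\cdot))=e^{i\theta b}\mathbf a_\theta(V)$. Since $U_t$ approaches $\mathcal V$, it follows that
\begin{equation}\label{slow}
a_\theta(t+b)-a_\theta(t)\longrightarrow0\qquad(t\to\infty),
\end{equation}
locally uniformly in $b$. The uniform convergence in Lemma~\ref{coefficients} also gives
\begin{equation}\label{local}
\lim_{L\to\infty}\limsup_{t\to\infty}\Bigl|\frac hL\int_t^{t+L}e^{-i\theta s}\,U(ds)-a_\theta(t)\Bigr|=0.
\end{equation}

\subsection{The main theorem}

For a finite or discrete set $\Theta'$ of frequencies, let
$$\Psi_{\Theta'}(t)=\frac1h\sum_{\theta\in\Theta'}a_\theta(t)\,\frac{\Gamma(1-i\theta)}{1+i\theta}\,e^{i\theta t}.$$

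\begin{Th}\label{main}{\bf (Size of a trie)}
Consider a fluent source of entropy $h$. Its coefficients satisfy $a_0=1$, $|a_\theta|\le1$ and $a_\theta=0$ for $\theta\notin\Theta$, and they vary slowly in the sense of (\ref{slow}). Furthermore:

\emph{(i)} $\EE\,|S_n/n-\Psi(\log n)|\to0$, and $0<\liminf\Psi\le\limsup\Psi<\infty$ at $+\infty$.

\emph{(ii)} When the finite set $\Theta'$ increases to $\Theta$,
$$\limsup_{L\to\infty}\frac1L\int_0^L|\Psi(t)-\Psi_{\Theta'}(t)|^2\,dt\longrightarrow0.$$

\emph{(iii)} If $G\ne\{0\}$, then $\Psi(t)-\Psi_{G^\perp}(t)\to0$ as $t\to\infty$.
\end{Th}

\pff
\emph{(i)} One has
\begin{equation}\label{mean}
\frac{\EE S_n}n=\int F_n\,dU_{\log n},\qquad F_n(s)=e^s\,\PP\bigl({\rm Bin}(n,e^{-s}/n)\ge2\bigr),
\end{equation}
with $F_n(s)=0$ for $s<-\log n$. As $F_n\le e^{-|s|}$ and $F_n\to F$ locally uniformly, $\EE S_n/n-\Psi(\log n)\to0$. The limit points of $\Psi$ are the numbers $\int F\,dV$, $V\in\mathcal V$. They form a compact subset of $]0,\infty[$, since $\mathbf a_0=1$ excludes $V=0$.

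It remains to prove concentration. Let $\Delta_i$ be the number of nodes lost when the $i$-th word is removed. If this word is $X_1X_2\dots$, then $\Delta_i$ counts the $k$ such that exactly one other word begins with $X_1\dots X_k$. For $j\in\Z$, let $B_j$ be the event that this happens for some $k$ with $I_k-\log n\in[j,j+1]$. On $B_j$, some other word begins with the shortest of these prefixes, and at most one begins with the longest. Since $\PP({\rm Bin}(n-1,p)\le1)\le2/(np)$, we get $\PP(B_j|X)\le6e^{-|j|}$. The bound
$$\Delta_i\le\sum_{j\in\Z}N_{j+\log n}\,\1_{B_j}$$
then shows that $\Delta_i$ is uniformly integrable as $n$ varies.

Let $\mathcal F_i$ be generated by the first $i$ words. As $S_n-\Delta_i$ does not depend on the $i$-th word,
$$S_n-\EE S_n=\sum_{i=1}^n\bigl(\EE[\Delta_i|\mathcal F_i]-\EE[\Delta_i|\mathcal F_{i-1}]\bigr).$$
Truncating $\Delta_i$ at a level $C$ gives $\EE|S_n-\EE S_n|\le C\sqrt n+2n\,\EE(\Delta_1-C)_+$. Hence $\EE|S_n-\EE S_n|=o(n)$.

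\emph{(ii)} One has $\Psi(t)-\Psi_{\Theta'}(t)=\varrho(U_t)$, where $\varrho$ is the continuous function
$$\varrho(V)=\int F\,dV-\frac1h\sum_{\theta\in\Theta'}\widehat F(\theta)\,\mathbf a_\theta(V).$$
Let $V\in\mathcal V$. By (\ref{fubini}), the function $b\mapsto\varrho(V(b+\cdot))$ is obtained from $F\star V$ by removing its Fourier--Bohr terms with frequencies in $\Theta'$. This removal does not increase the seminorm $\limsup_L(\frac1L\int_0^L|\cdot|^2)^{1/2}$, by Bessel's inequality. By Wiener's lemma, the mean square of the Fourier transform of a finite measure is the sum of the squared moduli of its atoms. Lemma~\ref{spectral} therefore bounds the seminorm of $b\mapsto\varrho(V(b+\cdot))$ by
$$\eps+\Bigl(\sum_{\theta\notin\Theta'}\sigma\{\theta\}^2\Bigr)^{1/2},$$
which is at most $2\eps$ when $\Theta'$ is large enough.

Any limit point of the measures $\frac1L\int_0^L\delta_{U_t}\,dt$ is a translation invariant probability on $\mathcal V$. Averaging along translations and using Fatou's lemma, we see that the integral of $|\varrho|^2$ under this probability is at most $4\eps^2$. This proves \emph{(ii)}.

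\emph{(iii)} Take $\Theta'=G^\perp$. The series defining $\varrho$ converges uniformly, so that $\varrho$ is still continuous. By Lemma~\ref{substitution}, every $V\in\mathcal V$ is invariant under $G$. Hence $F\star V$ is the sum of its Fourier series, and $\varrho$ vanishes on $\mathcal V$. Thus $\varrho(U_t)\to0$.
\QED

In the nonlattice case, fluency is exactly the right assumption.

\begin{Th}\label{nonlattice}
Consider a source with $G=\R$. Then $\liminf\EE S_n/n\ge1/h$, and the following are equivalent:

\emph{(a)} the source is fluent;\quad \emph{(b)} $S_n/n\to1/h$ in $L^1$;\quad \emph{(c)} $\EE S_n/n\to1/h$.

\noindent When they hold, $\#\{w:\ \pi(w)\ge1/n\}\sim n/h$.
\end{Th}

\pff
Theorem~\ref{main} shows that \emph{(a)} implies \emph{(b)}, which implies \emph{(c)}. Under \emph{(a)}, $U_t$ tends to $ds/h$, and the number of words in the last assertion equals $n\int_{s\le0}e^s\,U_{\log n}(ds)$.

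By Theorem~\ref{renewal} and Lemma~\ref{pauses}\,\emph{(ii)}, the part of (\ref{mean}) that comes from the event $\Omega_m$ tends to $\PP(\Omega_m)/h$. This gives the lower bound. Under \emph{(c)}, the other part tends to $\PP(\Omega_m^c)/h$. For large $n$, the functions $F_n$ are bounded below on $[0,2]$ by a positive constant. Hence $\limsup_t\EE[N_t;\Omega_m^c]\le C\,\PP(\Omega_m^c)$, with $C$ independent of $m$. Moreover $N_t$ is bounded when $t$ is bounded above. Lemma~\ref{pauses}\,\emph{(iii)} now gives \emph{(a)}.
\QED

The coefficients $a_\theta$ play the role of the residues of the Dirichlet series.

\begin{Cor}\label{dirichlet}
For a fluent source, $\Lambda(s)$ converges on $\Re s>1$ and, for every real $\theta$,
$$\eps\,\Lambda(1+\eps+i\theta)=\frac1h\int_0^\infty\eps e^{-\eps t}a_\theta(t)\,dt+o(1)\qquad(\eps\downarrow0).$$
The left side tends to $1/h$ if $\theta=0$, and to $0$ if $\theta\notin\Theta$. The mean path length of the trie is equivalent to $(n\log n)/h$.
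\end{Cor}

\pff
One has $\Lambda(s)=\int e^{-(s-1)t}\,U(dt)$, and the masses $U[t,t+1]$ are bounded. The formula follows by integrating (\ref{local}) against $\eps e^{-\eps t}dt$. The mean path length is
$$n\sum_w\pi(w)\bigl(1-(1-\pi(w))^{n-1}\bigr)=n\,U[0,\log n]+O(n),$$
and $U[0,t]\sim t/h$ by (\ref{local}) with $\theta=0$.
\QED

\subsection{Weakly dependent sources and VLMC}

Identify $\Omega$ with $\mathcal L\times\mathcal R$. Let $\overline\PP$ be the product of the laws of the past $X_{\le0}$ and of the future $X_{>0}$.

\begin{Def}
A source is \emph{weakly dependent} when $\PP$ is not singular with respect to $\overline\PP$. A source that is a stationary VLMC \emph{forgets its past} when, almost surely, the reversed word $X_n\dots X_1$ is an internal node of the context tree for finitely many $n$ only.
\end{Def}

Absolutely regular ($\beta$-mixing) sources are weakly dependent. Indeed, suppose that a $\overline\PP$-null set $Z$ carries $\PP$. Then $\pi_w$ is carried by the $\overline\PP$-null set $\{(y,z):\ (yw,z)\in Z,\ \pi(w|y)>0\}$. The law $\sum_{|w|=n}\pi_w$ of $(X_{\le0},X_{>n})$ is thus singular with respect to $\overline\PP$ for every $n$.

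By the Borel--Cantelli lemma, a VLMC forgets its past when its context length has finite mean. The same holds when the tree has $O(e^{\gamma n})$ nodes at depth $n$ for some $\gamma<h$, because almost surely $\pi(X_1\dots X_n)\le e^{-n(h+\gamma)/2}$ for large $n$.

The first part of the next theorem parallels Berbee's results on additive sums \cite{Berbee}.

\begin{Th}\label{weak}
\emph{(i)} A weakly dependent source satisfies $G\ne\{0\}$. If it is also fluent, every $a_\theta$ has a limit, and $S_n/n-\Phi(\log n)\to0$ in $L^1$ for a continuous periodic function $\Phi$ of mean $1/h$.

\emph{(ii)} A VLMC that forgets its past is weakly dependent. If it is fluent, $\Phi$ is constant if and only if $G=\R$.
\end{Th}

\pff
{\bf Step 1.} Let $J_n=I_n-R_n^+$. Then $e^{J_n}$ is the density of $\PP$ with respect to $\overline\PP$ on the $\sigma$-algebra of $X_{\le n}$. Hence $J_n$ tends $\PP$-almost surely to some $J\in\,]-\infty,+\infty]$, and the absolutely continuous part of $\PP$ is its restriction to $\{J<\infty\}$. This event is invariant, because $J_n-J_{n-1}\circ T=r^-_{n-1}-r^+$. For a weakly dependent source, $J$ is thus almost surely finite and $\PP\ll\overline\PP$.

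\medskip
{\bf Step 2.} The measure $\pi_w$ has the density $\rho_w(y,z)=\pi(w|y)\,\frac{d\PP}{d\overline\PP}(yw,z)$ with respect to $\overline\PP$. By definition of $G$, for almost every $(y,z)$, all the finite numbers $-\log\rho_w(y,z)$ are congruent modulo $G$. Let $\beta(y,z)$ be the first of them in a fixed enumeration of the words, or $0$ if there is none. Taking $w=X_1\dots X_n$ gives, almost surely,
\begin{equation}\label{coset}
I_n\in\beta_n+G,\qquad\hbox{where }\beta_n=J_n+J\circ T^n+\beta(X_{\le0},X_{>n}).
\end{equation}
Under $\overline\PP$, the law of $(X_{\le0},X_{>n})$ does not depend on $n$. As $\PP\ll\overline\PP$, the sequence $(\beta_n)$ is tight under $\PP$. Since $I_n\to\infty$, we conclude that $G\ne\{0\}$.

\medskip
{\bf Step 3.} Assume fluency and fix $\theta$. Choose $\eta=\psi\star\varphi$ as in the proof of Lemma~\ref{spectral}, with $\widehat\eta(\theta)\ne0$. Choose a set $K$ of probability close to $1$ on which $J_n\to J$ uniformly, $|J|\le C$ and $R_l^+>L+2C$, for suitable $C$ and $l$. By (\ref{tight}), for large $t$, the number $(\eta\star U)(t)$ is within $\eps$ of
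$$\sum_{n\in\Z}\EE\bigl[\1_K\cdot\1_K\circ T^n\cdot\eta(R_n^++J-t)\bigr]=\int Q\cdot\bigl([\1_K,\psi]^+\circ\phi_t^+\bigr)\,d\ell^+.$$
Here $Q$ is the sum of $\1_K(x)\varphi(u+J(x))$ along $T_+$-orbits. Both factors in the last integral are bounded, so that it is the Fourier transform, at $t$, of one fixed finite measure. Its averages against $e^{-i\theta t}$ over long intervals converge, uniformly in the position of the interval. By (\ref{fubini}) and (\ref{local}), $a_\theta(t)$ is eventually within $O(\eps)$ of a constant. Hence it converges, and Theorem~\ref{main} completes the proof of \emph{(i)}.

\medskip
{\bf Step 4.} For a VLMC, when $X_n\dots X_1$ is not an internal node, the law of $X_{n+1}$ knowing $X_{\le n}$ is its law knowing $X_1,\dots,X_n$. Then $J_{n+1}=J_n$. If the VLMC forgets its past, $J_n$ is thus eventually constant, and the source is weakly dependent.

Assume fluency. If $G=\R$, then $\Phi=1/h$. Suppose that $G=\tau\Z$. The variables $J$ and $\beta$ take countably many values, because the transition probabilities do. The argument of Step~2 then provides a finite set $B$ such that $\PP(\beta_n\in B)\ge1/2$ for large $n$. By (\ref{coset}) and because $I_n/n\to h$, the $U$-mass of $(B+\tau\Z)\cap[0,t]$ grows at least linearly in $t$. This set has $O(t)$ points, so that some $V\in\mathcal V$ has an atom. Being $\tau$-periodic, this $V$ satisfies $\mathbf a_\theta(V)\ne0$ for some nonzero $\theta\in G^\perp$. The limit of $a_\theta$ is then nonzero, and $\Phi$ is not constant.
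\QED

\section{Examples}\label{sec:ex}

\subsection{The infinite comb and the bamboo blossom}

We use the notations of \cite[Section~4.1]{CCPP}. Let $c_n=\prod_{k<n}q_{0^k1}(0)$, assume that $\sum c_n<\infty$, and take the stationary measure with $\pi(1)=1/\sum c_n$. The successive blocks $0^j1$ are independent, with probabilities $p_j=c_j-c_{j+1}$. We assume that no $p_j$ equals $1$, so that $h>0$. This VLMC forgets its past as soon as a $1$ appears.

\begin{Prop}
For this comb, $G$ is the closed group generated by the $\log p_j$ with $p_j>0$. The comb is fluent if and only if $n^2c_n\to0$.
\end{Prop}

\pff
Once the two outer words contain a $1$, the ratio in (\ref{ratio}) is a quotient of products of numbers $p_j$. For $w=1$ and $w'=10^j1$, it equals $p_j$. This gives $G$.

The values of $I_n$ at successive letters $1$ differ by at least $-\log\max_jp_j$. A unit interval thus contains at most $C$ of them, for some constant $C$. Moreover $\pi(w10^l)=\pi(w1)c_l$. For each $l$, the prefixes of the form $w10^l$ therefore contribute at most $C$ to $N_t$, and at most $Cc_l$ to its mean. As $\sum c_l<\infty$, their total contribution is uniformly integrable.

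The contribution of the prefixes $0^k$ tends almost surely to $0$ as $t\to\infty$. It is uniformly integrable if and only if its mean tends to $0$, that is, if and only if $\#\{k:\ \pi(0^k)\ge e^{-t}\}=o(e^t)$. By monotonicity, this is equivalent to $k\,\pi(0^k)\to0$. Since $\pi(0^k)=\pi(1)\sum_{n\ge k}c_n$ and $(c_n)$ is nonincreasing, it is also equivalent to $n^2c_n\to0$.
\QED

Take for instance $c_n=(1+n)^{-\alpha}$ with $\alpha>1$. The associated map has an indifferent fixed point \cite{CCPP}. The numbers $\log(p_j/p_{j+1})$ are nonzero and tend to $0$, so that $G=\R$. By Theorem~\ref{nonlattice}, $S_n/n\to1/h$ in $L^1$ if and only if $\alpha>2$. For $\alpha<2$, the words $0^k$ alone make $\EE S_n$ at least of order $n^{1/(\alpha-1)}$.

For a bamboo blossom with positive transition probabilities, one letter out of any three consecutive ones is emitted from the context $1$ or $00$. Proposition~\ref{criteria}\,\emph{(a)} applies. The tree has a bounded number of nodes at each depth, so that Theorem~\ref{weak}\,\emph{(ii)} applies as well.

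\subsection{Gibbs sources}

\begin{Prop}\label{gibbs}
Suppose that the conditional probabilities $\PP(X_0=\alpha\,|\,X_n,\ n\ne0)$ of a source have continuous and positive versions. If the source is not a Markov chain of finite order, then $S_n/n\to1/h$ in $L^1$.
\end{Prop}

\pff
These conditional probabilities are bounded below. Hence Proposition~\ref{criteria}\,\emph{(a)} holds and $\PP$ has full support. For two letters $\alpha$ and $\alpha'$, the function $D_{\alpha,\alpha'}$ is the quotient of two of these probabilities. It is continuous, so that all the values of $-\log D_{\alpha,\alpha'}$ are costs.

If $G\ne\R$, then $G$ is discrete. By compactness, each $D_{\alpha,\alpha'}$ depends on finitely many letters, and so do the conditional probabilities. After grouping the letters into blocks, the source is a Markov field on $\Z$ with a positive homogeneous specification on a finite alphabet. Such a field is a Markov chain \cite[Theorem~3.5]{Georgii}, which is excluded. Thus $G=\R$ and Theorem~\ref{nonlattice} applies.
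\QED

No modulus of continuity is required. The proposition covers every ergodic Gibbs state of an Ising chain with a summable pair interaction of infinite range, even in the presence of a phase transition.

\subsection{A comb with counters}

In this subsection and the next, we use the following case of Liv\v sic's theorem (see \cite{PP}). Consider a stationary Markov chain of finite order with full support, and a function of finitely many letters with modulus $1$. If this function has the form $\chi\circ T/\chi$ with $\chi$ measurable, its product along every periodic orbit equals $1$.

\begin{Prop}\label{counters}
There is a fluent VLMC on four letters, whose context tree has a single infinite branch, such that $\log2\in G$ and $a_{2\ppi/\log2}$ has no limit. For this source, $\EE S_n/n$ is not asymptotic to any continuous periodic function of $\log n$.
\end{Prop}

\pff
{\bf The source.} Let $(W_n)_{n\in\Z}$ be a fair coin with values $0$ and $1$. Positive integers $m_1<m_2<\cdots$ and $d_1,d_2,\dots$ will be chosen below. Call $n$ a \emph{$k$-mark} when $W_{n-m_k-1}\dots W_n=10^{m_k}1$. Each $k$-mark receives a label in $\{1,2,3\}$. The label is $1$ if the previous $k$-mark is at distance greater than $d_k$. Otherwise it is the label of the previous $k$-mark plus one, modulo $3$. Let $X_n$ be the label when $n$ is a mark, and $X_n=W_n$ otherwise.

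The pasts of $X$ and $W$ determine each other. Hence $X$ is ergodic, $h=\log2$, and all transition probabilities are $0$ or $1/2$. In particular, $X$ is fluent. After a run of exactly $j$ zeros, the law of the next letter depends on a number of letters that is bounded in terms of $j$. Thus $X$ is a VLMC whose only infinite context is $0^\infty$.

\medskip
{\bf Choice of the parameters.} Fix a small $\delta>0$. Let $C_k$ be the label of the last $k$-mark at a time $\le0$. We choose $m_1,d_1,n_1,m_2,d_2,n_2,\dots$ in this order, each one large enough, so that the following conditions hold.
\begin{enumerate}
\item[(a)] The first nonzero letter after time $0$ is a mark with probability at most $\delta$.
\item[(b)] With probability at least $1-\delta$, for every $k$, the last $k$-mark $\le0$ and the first $k$-mark $>0$ are at distance less than $d_k$.
\item[(c)] For every $k$, with probability at least $1-\delta$, the interval $[1,n_k]$ contains $j$-marks for every $j\le k$ and for no $j>k$.
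\item[(d)] For every $k$, the law of $(C_1,\dots,C_k)$ is within $\delta$ of the uniform law in total variation.
\end{enumerate}
Only (d) needs an argument. Let $\zeta=e^{2i\ppi/3}$, and let $\chi$ be a weak limit point of $\zeta^{C_k}$ in $L^2$ as $d_k\to\infty$. Then $\chi\circ T=\chi\,\zeta^{\1\{1\text{ is a }k\text{-mark}\}}$, so that $|\chi|$ is constant. The periodic word $(0^{m_k}1)^\infty$ has one $k$-mark per period, and Liv\v sic's theorem forces $\chi=0$. Therefore, as $d_k\to\infty$, $C_k$ becomes uniform and independent of $(C_1,\dots,C_{k-1})$. We allow an error $2^{-k}\delta$ at step $k$.

\medskip
{\bf The period.} Suppose that $X_0=1$ and that the event in (b) holds. This has probability at least $1/4-\delta$. Inserting a $1$ in $W$ just after time $0$ then creates no mark and changes no label. Thus $D_{1,11}=1/2$ on a set of positive measure, and $\log2\in G$.

\medskip
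{\bf The phase.} Define a word $X'$ of length $n_k$ as follows. Start from $W_1\dots W_{n_k}$ and label the $j$-marks, $j\le k$, that can be recognized inside this word. Use the rule above, except that the first mark of each kind gets an independent uniform label. By (a)--(d), the laws of $X'$ and of $X_1\dots X_{n_k}$ are at distance $O(\delta)$ in total variation. Every value of $X'$ that contains the $k$ kinds of marks has probability exactly $2^{-n_k}3^{-k}$. By Markov's inequality, with probability $1-O(\sqrt\delta)$,
$$I_{n_k}=t_k+O(\sqrt\delta),\qquad\hbox{where }t_k=n_k\log2+k\log3.$$
Let $V$ be a limit point of $U_{t_k}$. It gives mass at least $1-O(\sqrt\delta)$ to a neighbourhood of $0$ of radius $O(\sqrt\delta)$. It is also $\log2$-periodic, with mass $(\log2)/h=1$ per period. For $\theta=2\ppi/\log2$, we get $\mathbf a_\theta(V)=1+O(\sqrt\delta)$. Hence, for large $k$,
$$a_\theta(t_k)=3^{-ik\theta}+O(\sqrt\delta).$$
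All the implied constants are absolute, and $\log3/\log2$ is irrational. So $a_\theta$ has no limit when $\delta$ is small. If $\Psi$ were asymptotically periodic, (\ref{fubini}) and (\ref{local}) would make $a_\theta$ converge.
\QED

In this example $R_n^+=n\log2$. The drift of the phase is entirely due to the non additivity of $I_n$.

\subsection{Two dice}

\begin{Prop}\label{dice}
\emph{(i)} There is a fluent source for which $a_\theta$ does not tend to $0$, for a dense set of real numbers $\theta$.

\emph{(ii)} There is a fluent source for which $\Theta=\{0\}$ and $\EE S_n/n$ has no limit.
\end{Prop}

The second example shows that the mean square in Theorem~\ref{main}\,\emph{(ii)} cannot be replaced by an ordinary limit.

\medskip
\pff
Let $Y$ have a stationary law $\mu$ on $\{2,3\}^\Z$. At each time $n$, throw independently a fair die with $Y_n$ faces, and let $X_n$ record both $Y_n$ and the outcome. When $\mu$ is ergodic, this is a source, and it is fluent by Proposition~\ref{criteria}\,\emph{(a)}. Let $R_n$, $n\in\Z$, be the Birkhoff sums of $\log Y_1$. Then $I_n=R_n-\log\mu(Y_1\dots Y_n)$. Put
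$$V^\mu=\sum_{n\in\Z}\PP(R_n\in\cdot\,).$$
Both $U$ and $V^\mu$ are vaguely continuous functions of $\mu$, because a bounded number of indices $n$ contribute to any compact set.

Suppose that $\mu$ is carried by a periodic orbit of least period $p$. Then $I_n=R_n+\log p$ for $n\ge p$, and $R_p$ is not random. Thus $U_t\to V^\mu$ along $t=\log p+kR_p$, $k\to\infty$. For every $N$, the set of those $\mu$ such that $U_t$ is within $1/N$ of $V^\mu$ for some $t>N$ is therefore open and contains all periodic laws. By Baire's theorem, in any compact family of laws where the periodic ones are dense, $V^\mu$ is a limit point of $U_t$ for a residual set of $\mu$.

\emph{(i)} Apply this to the family
$$Y_n=2+\lfloor x+n\gamma\rfloor-\lfloor x+(n-1)\gamma\rfloor,\qquad\gamma\in[0,1],$$
where $x$ is uniform on $[0,1[$. We get an irrational $\gamma$ with $V^\mu\in\mathcal V$. Let $c=\log(3/2)$. Then $h=\log2+\gamma c$ and $R_n=nh+cx-c\{x+n\gamma\}$. For integers $k,l$, put $\theta=2\ppi(k+l\gamma)/h$ and $\chi(x)=e^{i(\theta c-2\ppi l)\{x\}}$. Then $e^{-i\theta R_n}=\overline{\chi(x)}\,\chi(x+n\gamma)$, and the ergodic theorem gives
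$$\mathbf a_\theta(V^\mu)=\Bigl|\int_0^1\chi(x)\,dx\Bigr|^2.$$
This is nonzero whenever $\theta c\notin2\ppi\Z$, and such $\theta$ form a dense set.

\emph{(ii)} Take the family of all stationary laws, in which the periodic ones are dense. Zero entropy is residual, by upper semicontinuity. Weak mixing of the special flow under $\log Y_1$ is residual too. Indeed, it amounts to the ergodicity of the square of this flow, which is a $G_\delta$ condition. It holds for the dense set of fully supported Markov laws of finite order, because Liv\v sic's theorem forces $2^{i\theta}=3^{i\theta}=1$ for any eigenfrequency $\theta$. Choose $\mu$ with these two properties and with $V^\mu\in\mathcal V$.

As $Y$ has zero entropy, $r^\pm=\log Y_1$. Suppose that $Y_1^{i\theta}=\chi\circ T/\chi$. Let $X'$ be obtained by throwing all the dice again, with the same $Y$. The pair $(X,X')$ is ergodic and $\chi(X)\overline{\chi(X')}$ is invariant, hence constant. So $\chi$ depends on $Y$ only, and weak mixing gives $\theta=0$. Thus $\Theta=\{0\}$.

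If $\Psi$ had a limit, $F\star V^\mu$ would be constant. As $\widehat F$ has no zero, Wiener's Tauberian theorem would make $V^\mu$ a multiple of Lebesgue measure. This is impossible, since $V^\mu$ has an atom at $0$. Finally $\Psi$ is uniformly continuous, so that $\EE S_n/n$ has no limit either.
\QED

\section{Some remarks and open problems}\label{sec:open}

\subsection{Which oscillations occur?}

Theorem~\ref{renewal} shows that every limit comes from a joining of the information flows, but it does not say which joinings appear. It would be interesting to describe all the possible sets $\mathcal V$. The VLMC of Proposition~\ref{counters} has some vanishing transition probabilities, and the sources of Proposition~\ref{dice} have a factor of zero entropy. We do not know whether the three phenomena can occur for a VLMC whose transition probabilities are bounded below.

\subsection{Other parameters}

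Of the three parameters mentioned in \cite{CCPP}, we have treated the size and the leading term of the mean path length. The height is governed by the most probable words rather than by the typical ones, and the present method says nothing about it; see \cite{CCPP2} for its unusual behaviour in suffix tries built on combs. The method gives no rate of convergence either. One may ask for conditions, again without spectral gap, under which $U[0,t]-t/h$ converges. They would provide the linear term of the path length.

\end{document}
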